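\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dr}{\widetilde D}
\newcommand{\Dd}{\widehat D}

\title{Asymptotic Bayes Optimality Under Sparsity with Unknown Dependence Among the Hypotheses:\\ Adaptation Is Equivalent to Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a multiple testing procedure in the sparse Gaussian sequence model can match the Bayes Oracle if the set of signals has an arbitrary and unknown joint distribution. Let this distribution range over any class with at most $k=o(m)$ expected signals among $m$ hypotheses, and let the effects be Gaussian. Excess risk $o(k)$, averaged over the signal strength, is attainable uniformly over the class if and only if the minimax coding redundancy of the class is $o(k\log(m/k))$. When a missed signal is charged its squared size, the minimax integrated excess risk is, to first order, an explicit multiple of the redundancy. The upper bounds are attained by procedures built from a summation identity of the Gavrilov--Benjamini--Sarkar critical constants. These procedures do not use the signal strength, and they control the false discovery rate in finite samples at every mean vector. The analysis also gives a nonasymptotic oracle inequality for every prior on the mean vector, and a variational formula for the Oracle risk. As applications, one polynomial-time procedure matches the Oracle for all sparse hidden Markov models with a given number of states and a diverging number of signals, and adaptation to an unknown renewal process with $m^{1-\beta}$ signals is possible exactly when $\beta\le1/2$.
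\end{abstract}

\section{Introduction}

In large testing problems the signals are usually rare, and they are seldom scattered independently. Associated genetic markers come in runs, active voxels form regions, and genes act through pathways. Such structure can make a group of moderate observations convincing when none of them is convincing alone. The analyst rarely knows the law that generates the structure. It must be learned from the data being tested, preferably without putting error control at risk.

The standard error criterion is the false discovery rate (FDR) of \citet{BH1995}. A standard criterion of efficiency is asymptotic Bayes optimality under sparsity (ABOS), due to \citet{BCFG2011}. A procedure is ABOS if its Bayes risk is asymptotically equal to that of the Bayes Oracle, the optimal rule that knows the prior. \citet{BCFG2011} established this property for the Benjamini--Hochberg procedure. Rates of convergence were obtained by \citet{NR2012}, and sharp minimax counterparts by \citet{ACR2024}.

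\citet{GC2026a} recently proved that the step-down procedure of \citet{GBS2009}, henceforth GBS, is ABOS. Their proof does not locate the random threshold. It bounds the two components of the risk separately, starting from a finite-sample inequality for the expected number of false discoveries. They ask how the theory extends to dependent problems, where the Oracle itself is hard to describe, and which features of the GBS constants matter for optimality. \citet{GC2026b} went on to treat noise with a known one-factor covariance. In the Bayesian results just cited, the indicators of the non-null hypotheses are independent and identically distributed.

Dependence among these indicators has a literature of its own. \citet{SunCai2009} derived the Oracle for a hidden Markov model and showed that it can be imitated asymptotically; see \citet{ACG2022} for nonparametric emission densities. These results concern a fixed chain, with a positive proportion of signals, and their error guarantees depend on the model. The methods of \citet{LF2018} and \citet{ZS2023} use structure while retaining finite-sample FDR control under a wrong working model. \citet{ALM2022} combine such control with near-optimal power in Bayesian linear models. These works leave open the basic question of which kinds of unknown dependence can be learned well enough to match the Oracle.

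We answer this question for every class of distributions of the signal set, with independent noise. Suppose that there are at most $k$ signals on average, and put $L=\log(m/k)$. Let $\Red$ be the minimax redundancy of the class, that is, the number of extra nats needed to encode the signal set when its distribution is unknown. For Gaussian effects, Theorem~\ref{thm:iff} shows that
\[
\text{the Oracle can be matched adaptively}\quad\Longleftrightarrow\quad \Red=o(kL),
\]
where excess risks are averaged over the signal strength. Theorem~\ref{thm:area} gives the exact price when this condition fails. For a loss that weights missed signals by their squared size, the minimax integrated excess risk is $2\Red/L$ to first order. Sufficiency holds in much greater generality: the oracle inequality of Theorem~\ref{thm:oracle} is valid for every $m$ and every prior on $\mathbb R^m$.

The procedures come from a property of the GBS constants. At every stage, the odds of the current threshold, summed over the remaining hypotheses, equal $\alpha$ times the stage number. Any distribution of the signal set induces weights that obey the same relation as an inequality. We show that this relation alone yields finite-sample FDR control, together with the Type-I bound of \citet{GC2026a}. For the Type-II component, we show that our rejection set and a posterior draw nearly maximize the same function on subsets of the true signal set. Under every prior, that function is supermodular up to an error of order $k+1$. Its near-maximizers are therefore almost nested as the signal strength increases.

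Several ideas used here have precedents. Code lengths serve as penalties in \citet{BC1991} and \citet{HZM2011}, and FDR thresholds are related to penalties in \citet{ABDJ2006}. For squared-error estimation, \citet{GSV2005} and \citet{Verdu2010} expressed entropy and relative entropy as integrals of risk over the signal-to-noise ratio, and \citet{NW2014} related minimax filtering regret to capacity. Theorem~\ref{thm:area} is a testing counterpart of those identities. \citet{LPRZ2025} found a variational formula for the estimation error of a known planted subgraph, which is a relative of our Theorem~\ref{thm:formula}. Studying the overlap of the truth with a posterior draw is a device used in that work and in \citet{MNSZ2022}.

Section~\ref{sec:model} describes the model and the procedures. Sections~\ref{sec:typeI} and~\ref{sec:typeII} treat the two components of the risk, and Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:discussion} discusses their scope. The lemmas and the Type-I bound are proved in the Appendix.

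\section{Model Formulation and Preliminaries}\label{sec:model}

\subsection{Sparse Gaussian Sequence Model with Dependent Hypotheses}

We observe
\[
X_i=\mu_i+Z_i,\qquad i\in[m]=\{1,\dots,m\},
\]
where $Z\sim N(0,I_m)$, and we test $H_{0i}:\mu_i=0$ for each $i$. The vector $\mu$ is independent of $Z$ and has an arbitrary prior $\Pi$. Let $S=\{i:\mu_i\ne0\}$, let $\pi$ be the law of $S$, and let $k$ be any number with $\E|S|\le k$. For $t>0$, the model \emph{at strength $t$} has observations $\sqrt t\,\mu+Z$.

We say that the prior has a \emph{Gaussian slab with variance $u$} if
\[
\mu_i=\sqrt u\,\xi_i\one\{i\in S\},
\]
where $\xi\sim N(0,I_m)$ is independent of $S$. The two-groups model of \citet{BCFG2011} is the case in which the indicators $\one\{i\in S\}$ are i.i.d. Throughout, logarithms are natural, $H$ denotes entropy, and $x(A)=\sum_{i\in A}x_i$ for a vector $x$.

\subsection{Bayes Risk and the Bayes Oracle}

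A rule is a rejection set $D\subseteq[m]$ that depends on $X$ and possibly on independent randomization. For a fixed loss ratio $\delta>0$, its Bayes risk is
\[
R(D)=\delta\,\E|D\setminus S|+\E|S\setminus D|.
\]
The Bayes Oracle minimizes this risk. It rejects $H_{0i}$ when
\[
\eta_i=\Pp(i\in S\mid X)>\frac{\delta}{1+\delta}.
\]
Write $R^{\BO}(t)$ for the Oracle risk at strength $t$, and $R^{\BO}=R^{\BO}(1)$. Comparison with the empty rule gives $R^{\BO}(t)\le k$. The function $R^{\BO}(t)$ is nonincreasing, because data of lower strength can be simulated by rescaling and adding noise. A sequence of rules is ABOS if $R(D)/R^{\BO}\to1$.

\subsection{Sparse Asymptotic Framework}

Define
\[
n(\tau)=\E\,\#\{i:0<\mu_i^2\le\tau\},\qquad h=\E\sum_{i\in S}\log(3+\mu_i^2).
\]
Every random set $B\subseteq S$ satisfies
\begin{equation}\label{eq:count}
\E|B|\le n(\tau)+\frac1\tau\,\E\sum_{i\in B}\mu_i^2,\qquad \tau>0.
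\end{equation}
In asymptotic statements the prior, $k$ and the level $\alpha$ depend on $m$, and we usually suppress the index.

\begin{assumption}\label{ass}
There is a scale $u=u_m\to\infty$ such that
\begin{itemize}
\item[(i)] $\inf_m k>0$;
\item[(ii)] $\E\|\mu\|_2^2=O(ku)$;
\item[(iii)] $\lim_{s\downarrow0}\limsup_m n(su)/k=0$.
\end{itemize}
\end{assumption}

This assumption places no restriction on dependence. Conditions (ii) and (iii) hold for every $\pi$ under a Gaussian slab with variance $u\to\infty$, since then $n(su)\le k\sqrt s$. By the Cauchy--Schwarz inequality, (ii) gives $\E\|\mu\|_1=O(k\sqrt u)$, and hence $h=o(ku)$. For the nominal level we use the calibration
\begin{equation}\label{eq:level}
\alpha\to0,\qquad \log(1/\alpha)=o(u),
\end{equation}
as \citet{GC2026a} do for a fixed loss ratio.

The \emph{minimax redundancy} of a class $\mathcal P$ of laws on subsets of $[m]$ is
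\[
\Red(\mathcal P)=\inf_Q\sup_{\pi\in\mathcal P}\KL(\pi\|Q),
\]
where $Q$ ranges over all such laws. We use the redundancy--capacity theorem for a finite sample space \citep[see][]{Haussler1997}:
\begin{equation}\label{eq:capacity}
\Red(\mathcal P)=\sup\Big\{H\Big(\sum_jp_j\pi_j\Big)-\sum_jp_jH(\pi_j)\Big\},
\end{equation}
where the supremum is over all finite mixtures $\sum_jp_j\pi_j$ of members of $\mathcal P$.

\subsection{Procedures Generated by GBS Weights}

The GBS procedure compares the ordered $p$-values with the constants $c_j=j\alpha/\{m+1-j(1-\alpha)\}$ and stops at the first failure. Put $q^{\mathrm{GBS}}(A)=\binom m{|A|}^{-1}$. If $|A|=j-1$ and $i\notin A$, then
\[
\frac{c_j}{1-c_j}=\frac{j\alpha}{m+1-j}=\alpha\,\frac{q^{\mathrm{GBS}}(A\cup\{i\})}{q^{\mathrm{GBS}}(A)}.
\]
Thus GBS is greedy ascent of $\alpha^{|A|}q^{\mathrm{GBS}}(A)\prod_{i\in A}(1-P_i)/P_i$, where the $P_i$ are the $p$-values. Moreover, the odds above sum to $j\alpha$ over $i\notin A$. We retain only this last property. A function $q\ge0$ on the subsets of $[m]$ is a \emph{GBS weight} if $q(\emptyset)=1$ and
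\begin{equation}\label{eq:budget}
\sum_{i\notin A}q(A\cup\{i\})\le(|A|+1)\,q(A)\qquad\text{for all }A\subseteq[m].
\end{equation}
By Lemma~\ref{lem:weights} below, every law $Q$ on subsets generates a GBS weight
\begin{equation}\label{eq:qQ}
q_Q(A)=\sum_{U\supseteq A}Q(U)\binom{|U|}{|A|}^{-1}.
\end{equation}
We measure the fit of a weight to $\pi$ by
\[
\mathcal K(\pi,q)=\E\log\frac{\pi(S)}{q(S)}.
\]
Since $q_Q\ge Q$, we have $\mathcal K(\pi,q_Q)\le\KL(\pi\|Q)$. Also, $\mathcal K(\pi,q^{\mathrm{GBS}})\le0$ for every exchangeable $\pi$.

Greedy ascent cannot find signals that are significant only jointly, so we replace it by sampling. Let $\lambda(z)=(e^{z^2/2}-1)/z^2$, with $\lambda(0)=1/2$, be the quasi-Cauchy Bayes factor of \citet{JS2004}. Integration by parts and the inequality $1-e^{-y}\ge y/(1+y)$ give
\begin{equation}\label{eq:lambda}
\E\lambda(Z_1)=1,\qquad \frac{e^{z^2/2}}{2+z^2}\le\lambda(z)\le e^{z^2/2}.
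\end{equation}
For a GBS weight $q$ and $a\in(0,1)$, define
\[
F_a(A)=a^{|A|}q(A)\prod_{i\in A}\lambda(X_i),\qquad N_a=\sum_AF_a(A),\qquad G_a(A)=\frac{F_a(A)}{N_a}.
\]
We study two rules at level $\alpha\in(0,1)$.
\begin{itemize}
\item The \emph{sampled rule} $\Dr$ is one draw from $G_\alpha$.
\item The \emph{majority rule} $\Dd$ is not randomized. Put $a=\alpha^2/4$, $g_i=\sum_{A\ni i}G_a(A)$ and $D_0=\{i:g_i\ge1/2\}$. Then $\Dd=D_0$ if $|D_0|\ge\alpha\sum_ig_i$, and $\Dd=\emptyset$ otherwise.
\end{itemize}
Both rules depend only on $X$, $q$ and $\alpha$.

\section{Asymptotic Bayes Risk Analysis}

\subsection{Control of the Type-I Error Component}\label{sec:typeI}

We first record the consequences of \eqref{eq:budget} that are used throughout.

\begin{lemma}[GBS weights]\label{lem:weights}
For every law $Q$, the function $q_Q$ is a GBS weight. Every GBS weight satisfies $\sum_{|A|=r}q(A)\le1$ for each $r$, and
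\begin{equation}\label{eq:series}
\sum_{U\supseteq A}z^{|U\setminus A|}q(U)\le(1-z)^{-|A|-1}q(A),\qquad 0<z<1.
\end{equation}
In particular, $q(U)>0$ implies $q(A)>0$ for all $A\subseteq U$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}[Finite-sample error control]\label{thm:fdr}
Let $q$ be any GBS weight, let $0<\alpha<1$, and let $D$ be $\Dr$ or $\Dd$. For every fixed $\mu\in\mathbb R^m$,
\[
\E_\mu\frac{|D\setminus S|}{|D|\vee1}\le\alpha,\qquad
\E_\mu|D\setminus S|\le\frac{\alpha}{1-\alpha}(|S|+1).
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The second inequality has the same constant as the bound for GBS in \citet[Corollary~1]{GC2026a}; see also \citet{BJ2017}. No prior enters Theorem~\ref{thm:fdr}, so a poor choice of $q$ can cost only power.

\subsection{Control of the Type-II Error Component}\label{sec:typeII}

For $x\in\mathbb R^m$ and $A\subseteq S$, define the \emph{gap}
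\[
\Gamma_q(x,A)=\max_{C\subseteq S}\{x(C)+\log q(C)\}-\{x(A)+\log q(A)\}\ge0.
\]
We write $\Gamma_\pi$ when $q=q_\pi$. The maximum runs over only $2^{|S|}$ sets. A union bound over these sets costs $O(k)$ on the logarithmic scale, whereas the evidence carried by the signals is of order $ku$. This is why no structural assumption on $\pi$ is needed.

\begin{lemma}[Approximate supermodularity]\label{lem:super}
For every $\pi$, the random variable
\[
\Lambda=\max_{A,B\subseteq S}\log\frac{q_\pi(A)\,q_\pi(B)}{q_\pi(A\cup B)\,q_\pi(A\cap B)}
\]
satisfies $\E\Lambda\le(3k+2)\log2$. For all $x,y\in\mathbb R^m$ and $A,B\subseteq S$,
\begin{equation}\label{eq:compare}
\sum_{i\in B\setminus A}(x_i-y_i)\le\Gamma_\pi(x,A)+\Gamma_\pi(y,B)+\Lambda.
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Inequality \eqref{eq:compare} says that a near-maximizer for stronger evidence almost contains every near-maximizer for weaker evidence. The next lemma shows that a weight which fits $S$ also fits all subsets of $S$ simultaneously.

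\begin{lemma}[Change of weight]\label{lem:change}
Let $q$ be a GBS weight with $\mathcal K(\pi,q)<\infty$. There is a function $\Omega\ge0$ of $S$ such that $\Gamma_\pi(x,A)\le\Gamma_q(x,A)+\Omega$ for all $x$ and all $A\subseteq S$, and
\[
\E\Omega\le\mathcal K(\pi,q)+(4k+2)\log2.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

It remains to show that the sampled rule and the posterior both produce near-maximizers. In the next two lemmas, $x_i=X_i^2/2$.

\begin{lemma}[Gap of the sampled rule]\label{lem:rule}
Let $q$ be a GBS weight, let $a\le1/2$, and let $D$ be a draw from $G_a$. For every prior,
\[
\E\,\Gamma_q(x,D\cap S)\le k\log(1/a)+h+(2k+1)\log2.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}[Gap of a posterior draw]\label{lem:posterior}
Let $S'$ be the support of a draw from the posterior of $\mu$, conditionally independent of $\mu$ given $X$. For every prior,
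\[
\E\,\Gamma_\pi(x,S'\cap S)\le h+(3k+1)\log2.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Main Theoretical Results}\label{sec:main}

We begin with a nonasymptotic comparison. It allows any dependence among the locations, signs and sizes of the effects.

\begin{theorem}[Oracle inequality for an arbitrary prior]\label{thm:oracle}
Let $\Pi$ be any prior, $q$ any GBS weight and $0<\alpha\le1/2$. Put
\[
\Delta=\mathcal K(\pi,q)+2k\log(2/\alpha)+2h+10(k+1).
\]
For $D\in\{\Dr,\Dd\}$, every $\varepsilon\in(0,1)$ and every $\tau>0$,
\begin{equation}\label{eq:oracle}
R(D)\le R^{\BO}(1-\varepsilon)+n(\tau)+8\Big(1+\frac1\delta\Big)\frac{\Delta}{\varepsilon\tau}+2(1+\delta)\alpha(k+1).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Delta<\infty$. Couple the two strengths by setting $X=\mu+Z$ and $X'=\sqrt{1-\varepsilon}\,\mu+Z$. Put $x_i=X_i^2/2$ and $y_i=(X_i')^2/2$. Since $0\le1-\sqrt{1-\varepsilon}\le\varepsilon$,
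\[
x_i-y_i\ge\varepsilon\big(\mu_i^2/2-|\mu_iZ_i|\big)\ge\varepsilon\big(\mu_i^2/4-Z_i^2\big).
\]
Let $a=\alpha$ for the sampled rule and $a=\alpha^2/4$ for the majority rule. Draw $T$ from $G_a$, computed from $X$, and let $g_i=\Pp(i\in T\mid X)$. Independently given $(\mu,Z)$, draw $S'$ from the posterior at strength $1-\varepsilon$, computed from $X'$, and let $\eta_i'$ be its inclusion probabilities.

Apply \eqref{eq:compare} with $A=T\cap S$ and $B=S'\cap S$. Lemmas~\ref{lem:super}--\ref{lem:posterior} give
\begin{align*}
\frac\varepsilon4\,\E\sum_{i\in S}\mu_i^2\,\eta_i'(1-g_i)
&\le\varepsilon k+\mathcal K(\pi,q)+k\log(1/a)+2h+(12k+6)\log2\\
&\le\Delta.
\end{align*}
Let $D'$ be the Oracle rejection set for $X'$. On $D'$ we have $\eta_i'>\delta/(1+\delta)$, and off $D_0$ we have $1-g_i>1/2$. Hence, for $D_*=\Dr$ or $D_*=D_0$ respectively,
\[
\E\sum_{i\in(S\cap D')\setminus D_*}\mu_i^2\le8\Big(1+\frac1\delta\Big)\frac\Delta\varepsilon.
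\]
Since $\E|S\setminus D'|\le R^{\BO}(1-\varepsilon)$, inequality \eqref{eq:count} bounds $\E|S\setminus D_*|$ by the first three terms of \eqref{eq:oracle}.

By the definition of $\Dd$ and Theorem~\ref{thm:fdr}, $\E|D_0\setminus\Dd|\le\alpha\,\E|T|\le2\alpha(k+1)$. Theorem~\ref{thm:fdr} also bounds the Type-I component of either rule by $2\delta\alpha(k+1)$. Adding these terms proves \eqref{eq:oracle}.
\end{proof}

\begin{corollary}[ABOS under arbitrary dependence]\label{cor:abos}
Suppose that Assumption~\ref{ass} and \eqref{eq:level} hold, and that $\mathcal K(\pi,q)\le o(ku)$. Then there is a sequence $\varepsilon_m\to0$ such that both rules satisfy
\[
R^{\BO}\le R(D)\le R^{\BO}(1-\varepsilon_m)+o(k).
\]
If $R^{\BO}(t)/k\to r(t)$ for all $t>0$, then both rules are ABOS at every strength $t$ at which $r$ is positive and continuous.
\end{corollary}

\begin{proof}
We have $\Delta=o(ku)$. Take $\tau=su$ in \eqref{eq:oracle}, and let $s$ and $\varepsilon$ tend to zero slowly. For the second assertion, apply the first to the law of $\sqrt t\mu$, which also satisfies Assumption~\ref{ass}.
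\end{proof}

By monotonicity, a limit $r$ always exists along a subsequence, and it has at most countably many discontinuities.

\begin{remark}\label{rem:eps}
The change of strength cannot be dropped in general. Split $[m]$ into about $\exp\{(\log m)^{3/4}\}$ equal groups. Place one signal, with $\mu_i^2=2\log m-(\log m)^{3/4}$, uniformly in one of the groups. These priors have redundancy $o(\log m)$. An Oracle that knows the group has vanishing risk. Averaged over the groups, every rule has risk at least $1-o(1)$, because $\sqrt{2\log m}-|\mu_i|\to\infty$.
\end{remark}

We next identify the signals that can be found. Put $w_i=\mu_i^2/2$. Breaking ties in a fixed order, let
\[
A_t^q\in\operatorname*{arg\,max}_{A\subseteq S}\{t\,w(A)+\log q(A)\},\qquad A_t=A_t^{q_\pi}.
\]
For $t\le0$ we take $A_t^q=\emptyset$, which is a maximizer because $q\le1$.

\begin{theorem}[Risk of the Bayes Oracle]\label{thm:formula}
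Suppose that Assumption~\ref{ass} holds, and fix $b,\varepsilon>0$. Uniformly in $0<t\le b$,
\begin{equation}\label{eq:formula}
\E|S\setminus A_{t+\varepsilon}|-o(k)\le R^{\BO}(t)\le\E|S\setminus A_{t-\varepsilon}|+o(k).
\end{equation}
Moreover, uniformly in $0<t\le b$ and over all rules $D$ at strength $t$,
\begin{equation}\label{eq:converse}
\E|(D\cap S)\setminus A_{t+\varepsilon}|\le o(1)\,(k+\E|D|).
\end{equation}
\end{theorem}

\begin{proof}
At strength $t$,
\[
\E\sum_{i\in S}|X_i^2/2-tw_i|\le\sqrt b\,\E\|\mu\|_1+k=o(ku).
\]
Under \eqref{eq:level}, Lemmas~\ref{lem:rule} and~\ref{lem:posterior} therefore give, uniformly in $t\le b$ and in $q$,
\begin{equation}\label{eq:gaps}
\E\,\Gamma_q(tw,\Dr\cap S)=o(ku),\qquad\E\,\Gamma_\pi(tw,S'\cap S)=o(ku).
\end{equation}

Take $q=q_\pi$ and $\alpha=1/u$. Applying \eqref{eq:compare} to $(tw,\Dr\cap S)$ and $((t-\varepsilon)w,A_{t-\varepsilon})$ gives $\varepsilon\,\E w(A_{t-\varepsilon}\setminus\Dr)=o(ku)$. By \eqref{eq:count} and Assumption~\ref{ass}(iii), $\E|A_{t-\varepsilon}\setminus\Dr|=o(k)$. The Type-I component of $\Dr$ is $o(k)$ by Theorem~\ref{thm:fdr}. This proves the upper bound in \eqref{eq:formula}.

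Applying \eqref{eq:compare} instead to $((t+\varepsilon)w,A_{t+\varepsilon})$ and $(tw,S'\cap S)$ gives, in the same way,
\[
\E\sum_{i\in S\setminus A_{t+\varepsilon}}\eta_i=\E|(S'\cap S)\setminus A_{t+\varepsilon}|\le\gamma^2k
\]
for some positive $\gamma=\gamma_m\to0$. Thus the expected number of $i\in S\setminus A_{t+\varepsilon}$ with $\eta_i>\gamma$ is at most $\gamma k$. Conditioning on $(X,D)$ shows that the expected number of $i\in D\cap S$ with $\eta_i\le\gamma$ is at most $\gamma\,\E|D|$. This proves \eqref{eq:converse}. The Oracle has $\E|D|\le(1+1/\delta)k$, so the lower bound in \eqref{eq:formula} follows.
\end{proof}

We now turn to adaptation over a class. For the next two theorems, assume
\begin{equation}\label{eq:setting}
\inf_mk>0,\qquad L=\log(m/k)\to\infty,\qquad\text{a Gaussian slab with }u=L.
\end{equation}
At strength $t$ the effects have variance $tL$. This is the regime of \citet{BCFG2011}, with their constant $C$ equal to $2/t$. Let $\mathcal P=\mathcal P_m$ be any nonempty class of laws with $\E|S|\le k$. A family of rules $(D_t)$ may depend measurably on $t$, but it may not depend on $\pi$.

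Besides $R$, we consider the risk in which a missed signal costs its standardized squared size:
\[
R_w(D)=\delta\,\E|D\setminus S|+\E\sum_{i\in S\setminus D}\xi_i^2=\delta\,\E|D\setminus S|+\frac2L\,\E w(S\setminus D).
\]
Its minimum over all rules is $R_w^{\BO}$. We display $\pi$ and $t$ as arguments when needed. By the Cauchy--Schwarz inequality, every random $B\subseteq S$ satisfies
\begin{equation}\label{eq:cs}
\E\sum_{i\in B}\xi_i^2\le\sqrt{3k\,\E|B|}.
\end{equation}

\begin{theorem}[Exact price of unknown dependence]\label{thm:area}
Assume \eqref{eq:setting} and \eqref{eq:level}, and fix $b>0$. Uniformly over GBS weights $q$ and laws $\pi$ with $\E|S|\le k$,
\begin{align}
\int_0^bR_w(\Dr;\pi,t)\,dt&\le\frac2L\,\E\log\frac1{q(S)}+o(k),\label{eq:areaup}\\
\int_0^bR_w^{\BO}(\pi,t)\,dt&\ge\frac2L\,H(\pi)-\frac{4k}{\sqrt b}-o(k).\label{eq:arealow}
\end{align}
Consequently, for every sequence of classes $\mathcal P$,
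\begin{equation}\label{eq:price}
\left|\inf_{(D_t)}\sup_{\pi\in\mathcal P}\int_0^b\{R_w(D_t;\pi,t)-R_w^{\BO}(\pi,t)\}\,dt-\frac{2\Red(\mathcal P)}{L}\right|\le\frac{4k}{\sqrt b}+o(k).
\end{equation}
The upper bound in \eqref{eq:price} is attained by a sampled rule, which does not depend on $t$ and controls the FDR at level $\alpha$.
\end{theorem}

\begin{proof}
Every sequence of laws under consideration satisfies Assumption~\ref{ass}. Hence \eqref{eq:formula}--\eqref{eq:gaps} hold uniformly in $\pi$.

The function $\Psi(t)=\max_{A\subseteq S}\{tw(A)+\log q(A)\}$ is convex and piecewise linear. It satisfies $\Psi(0)=0$, and $\Psi'(t)=w(A_t^q)$ except at finitely many points. Therefore
\begin{equation}\label{eq:envelope}
\int_0^bw(S\setminus A_t^q)\,dt=b\,w(S)-\Psi(b)\le\log\frac1{q(S)}.
\end{equation}

Fix $\varepsilon>0$. The optimality of $A^q_{t-\varepsilon}$ implies $\Gamma_q(tw,A)\ge\varepsilon\{w(A^q_{t-\varepsilon})-w(A)\}$ for every $A\subseteq S$. By \eqref{eq:gaps},
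\[
\E w(S\setminus\Dr)\le\E w(S\setminus A^q_{t-\varepsilon})+o(kL).
\]
By \eqref{eq:envelope}, the integral of the right side over $(0,b]$ is at most $\varepsilon kL/2+\E\log\{1/q(S)\}+o(kL)$. The Type-I component is $o(k)$, and $\varepsilon$ is arbitrary. This proves \eqref{eq:areaup}.

The rule $D$ that minimizes $R_w$ has risk at most $k$, so $\E|D|\le(1+1/\delta)k$. By \eqref{eq:converse} and \eqref{eq:cs}, it satisfies $\E w(S\setminus D)\ge\E w(S\setminus A_{t+\varepsilon})-o(kL)$. We integrate, use the equality in \eqref{eq:envelope} with $q=q_\pi$, and let $\varepsilon\downarrow0$. The result is
\begin{equation}\label{eq:mid}
\int_0^bR_w^{\BO}(\pi,t)\,dt\ge\frac2L\,\E\big\{b\,w(S\setminus A_b)-\log q_\pi(A_b)\big\}-o(k).
\end{equation}
Put
\[
Y=\frac1{\pi(S)}\sum_{A\subseteq S}2^{-|A|}q_\pi(A)\,e^{-L|S\setminus A|}.
\]
Lemma~\ref{lem:weights} gives $\E Y\le2(1+k/m)^m\le2e^k$. Keeping only the term $A=A_b$, we obtain
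\[
b\,w(S\setminus A_b)-\log q_\pi(A_b)\ge\log\frac1{\pi(S)}-|S|\log2-\log Y-\sum_{i\in S}(L-bw_i)_+.
\]
The last sum has expectation at most $kL\,\Pp(\xi_1^2<2/b)\le2kL/\sqrt b$. Jensen's inequality and \eqref{eq:mid} now yield \eqref{eq:arealow}.

For the upper bound in \eqref{eq:price}, choose $Q$ with $\sup_{\mathcal P}\KL(\pi\|Q)\le\Red(\mathcal P)+1$. Take $q=q_Q\ge Q$ and subtract \eqref{eq:arealow} from \eqref{eq:areaup}.

For the lower bound, use \eqref{eq:capacity} to choose a finite mixture $\bar\pi=\sum_jp_j\pi_j$ with $H(\bar\pi)-\sum_jp_jH(\pi_j)\ge\Red(\mathcal P)-1$. The risk is linear in the prior, and \eqref{eq:arealow} applies to $\bar\pi$. Hence every family $(D_t)$ satisfies
\begin{equation}\label{eq:mixture}
\sup_{\pi\in\mathcal P}\left\{\int_0^bR_w(D_t;\pi,t)\,dt-\frac{2H(\pi)}L\right\}\ge\frac{2\Red(\mathcal P)}L-\frac{4k}{\sqrt b}-o(k).
\end{equation}
Finally, \eqref{eq:areaup} with $q=q_\pi$ gives $\int_0^bR_w^{\BO}(\pi,t)\,dt\le2H(\pi)/L+o(k)$.
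\end{proof}

Let $m\to\infty$ and then $b\to\infty$. Up to the factor $2/L$, the area under the risk curve of the Oracle is the entropy of the signal set, and the minimax excess area is the redundancy. We now return to the usual loss.

\begin{theorem}[Adaptation is equivalent to compression]\label{thm:iff}
Assume \eqref{eq:setting}. Call a sequence of families $(D_t)$ \emph{adaptive over $\mathcal P$} if, for every fixed $b>0$,
\[
\sup_{\pi\in\mathcal P}\int_0^b\{R(D_t;\pi,t)-R^{\BO}(\pi,t)\}\,dt=o(k).
\]
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Red(\mathcal P)=o(k\log(m/k))$.
\item[(ii)] Some sequence of families of rules is adaptive over $\mathcal P$.
\item[(iii)] There are GBS weights for which $\Dr$ and $\Dd$ are adaptive over $\mathcal P$ at all levels satisfying \eqref{eq:level}.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Assume (i), and take $q=q_Q$ with $\sup_{\mathcal P}\KL(\pi\|Q)=o(kL)$. Apply Theorem~\ref{thm:oracle} at strength $t$, with $\tau=sL$. Then $n(\tau)\le k\sqrt{s/t}$, and $\Delta=o(kL)$ uniformly in $\pi\in\mathcal P$ and $t\le b$. A change of variable gives
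\[
\int_0^bR^{\BO}(\pi,(1-\varepsilon)t)\,dt\le\int_0^bR^{\BO}(\pi,t)\,dt+\frac{\varepsilon bk}{1-\varepsilon}.
\]
The integrated excess risk is thus at most $k\{\varepsilon b/(1-\varepsilon)+2\sqrt{sb}+o(1)\}$. Since $s$ and $\varepsilon$ are arbitrary, (iii) follows.

Now let $(D_t)$ be adaptive, and fix $b,\varepsilon>0$. All estimates below are uniform in $\pi\in\mathcal P$. We have
\[
|S\setminus D_t|=|S\setminus A_{t+\varepsilon}|+|A_{t+\varepsilon}\setminus D_t|-|(D_t\cap S)\setminus A_{t+\varepsilon}|.
\]
By \eqref{eq:converse}, the expectation of the last term is at most $o(k)+(\delta/2)\E|D_t\setminus S|$ for large $m$. Together with the upper bound in \eqref{eq:formula}, this gives
\begin{multline*}
\frac\delta2\,\E|D_t\setminus S|+\E|A_{t+\varepsilon}\setminus D_t|\\
\le R(D_t;\pi,t)-R^{\BO}(\pi,t)+\E|A_{t+\varepsilon}|-\E|A_{t-\varepsilon}|+o(k).
\end{multline*}
The integral of the right side over $(0,b]$ is at most $\{2\varepsilon+o(1)\}k$.

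Next, $S\setminus D_t\subseteq(S\setminus A_{t+\varepsilon})\cup(A_{t+\varepsilon}\setminus D_t)$. We bound the weight of the first set by \eqref{eq:envelope}, using $q_\pi\ge\pi$. We bound the weight of the second by \eqref{eq:cs} and the Cauchy--Schwarz inequality in $t$. This yields
\[
\int_0^bR_w(D_t;\pi,t)\,dt\le\frac{2H(\pi)}L+\big\{4\varepsilon+\sqrt{6b\varepsilon}+o(1)\big\}k.
\]
Comparing with \eqref{eq:mixture} and letting $\varepsilon\downarrow0$, we find $\limsup_m\Red(\mathcal P)/(kL)\le2/\sqrt b$. Since $b$ is arbitrary, (i) holds.
\end{proof}

The rules in (ii) may know the signal strength and need not control any error rate. Thus, whenever adaptation is possible at all, it is possible without knowing the strength and with finite-sample FDR control.

We give two applications. In the first, neither averaging nor a change of strength is needed. Call $\pi$ a \emph{$d$-state hidden Markov law} if $S=\{i:\zeta_i\in J\}$, where $J\subseteq[d]$ and $\zeta_1,\dots,\zeta_m$ is a time-homogeneous Markov chain on $[d]$. Its initial law, its transition matrix and $J$ may vary arbitrarily with $m$. No stationarity or mixing is assumed.

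\begin{corollary}[Sparse hidden Markov models]\label{cor:hmm}
Fix $d$. There are GBS weights, depending only on $m$ and $d$, with the following property. Let $\pi$ be any sequence of $d$-state hidden Markov laws with $k=\E|S|\to\infty$ and $k/m\to0$. Let the slab be Gaussian with $\liminf u/\log(m/k)>0$, and assume \eqref{eq:level}. Then both rules satisfy
\[
R(D)=R^{\BO}+o(k).
\]
In particular, they are ABOS whenever $\liminf R^{\BO}/k>0$. Both can be computed in a number of arithmetic operations polynomial in $m$.
\end{corollary}

\begin{proof}
\emph{The weight.} Replace the initial law and each row $p$ of the transition matrix by the probability vector proportional to $(\lceil mp_j\rceil)_{j\le d}$. Each entry is multiplied by at least $m/(m+d)$, so each path probability is multiplied by at least $e^{-d}$. There are at most $2^d(m+1)^{d(d+1)}$ rounded models. Let $Q$ be their uniform mixture, and take $q=q_Q$. With $L=\log(m/k)$, we have
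\[
\mathcal K(\pi,q)\le\KL(\pi\|Q)=O(\log m)=o(kL).
\]
The last step follows by considering $k\le\sqrt m$ and $k>\sqrt m$ separately. For each rounded model, the sums defining $G_a$ are computed by a forward--backward recursion on the triple $(\zeta_i,|U\cap[i]|,|A\cap[i]|)$, with $U$ and $A$ as in \eqref{eq:qQ}. This proves the computational claim.

\emph{An informed Oracle.} Fix an integer $M\ge3$. Let $W$ record the position and hidden state of every $M$th signal. It is a random subset of $[m]\times[d]$ with expected size at most $k/M$. By subadditivity and concavity of entropy,
\[
H(W)\le\frac kM\log\frac{eMmd}{k}=\frac{kL}M\{1+o(1)\}.
\]
Let $R^W(t)$ be the risk of the Oracle that also observes $W$. Apply Theorem~\ref{thm:oracle} to the conditional prior given $W$, with $\E(|S|\mid W)$ in place of $k$ and with $\tau=su$. Then average over $W$. Conditioning increases the average of $\mathcal K$ by the mutual information between $W$ and $S$, which is at most $H(W)$. Hence
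\begin{equation}\label{eq:genie}
R(D)\le R^W(1-\varepsilon)+k\Big\{\sqrt s+\frac{c}{M\varepsilon s}+o(1)\Big\},
\end{equation}
where $c$ does not depend on $M$, $\varepsilon$ or $s$.

\emph{Removing the change of strength.} Cut $[m]$ after each recorded position. This gives at most $|S|/M+1$ blocks, each containing at most $M$ signals. A value of $W$ fixes the state at the end of each block except the last, and otherwise imposes a separate constraint on each block. By the Markov property, the blocks are independent given $W$.

The informed Oracle at strength $1$ therefore treats each block using only the data in that block. Its inclusion probabilities there sum to at most $M$. So it makes at most $M(1+\delta)/\delta$ rejections in the block, and its loss there is at most $(2+\delta)M$.

Apply this same rule to data of strength $1-\varepsilon$, where $\varepsilon\le1/2$. Given the chain, the two laws of a block differ in at most $M$ coordinates, each by a variance ratio $\kappa\in[1-\varepsilon,1]$. Their divergence is at most $M(\kappa-1-\log\kappa)/2\le M\varepsilon^2/2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt M$. Summing over blocks gives
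\[
R^W(1-\varepsilon)\le R^W(1)+(2+\delta)\,\varepsilon\sqrt M\,(k+M).
\]
Also $R^W(1)\le R^{\BO}$. Take $\varepsilon=M^{-2/3}$ and $s=M^{-1/6}$ in \eqref{eq:genie}. Then $\limsup_m\{R(D)-R^{\BO}\}/k=O(M^{-1/12})$, and $M$ is arbitrary.
\end{proof}

\begin{remark}
The gain from dependence is of first order. Let consecutive blocks of fixed length $\ell$ be non-null independently with probability $k/m$, and let $2\log(m/k)/u\to C\in(0,\infty)$. This is a hidden Markov law with $2\ell$ states. The Oracle thresholds the sum of squares in each block at $\{2+o(1)\}\log(m/k)$, and $R^{\BO}\sim k\,\Pp(\chi^2_\ell\le C)$. GBS makes $O_P(k)$ rejections, so with probability tending to one it rejects only $p$-values below $k/m$. Its risk is therefore at least $k\{\Pp(\chi_1^2\le C)-o(1)\}$. For $\ell=4$ and $C=1$, the two constants are about $0.09$ and $0.68$.
\end{remark}

The second application uses both directions of Theorem~\ref{thm:iff}. A \emph{renewal law} is the law of $\{\tau_1,\tau_1+\tau_2,\dots\}\cap[m]$, where the gaps $\tau_j$ are i.i.d.\ with an arbitrary distribution on the positive integers.

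\begin{corollary}[A phase transition for renewal processes]\label{cor:renewal}
Fix $0<\beta<1$, let $k=m^{1-\beta}$, and let $\mathcal P$ contain all renewal laws with $\E|S|\le k$. Under \eqref{eq:setting}, rules adaptive over $\mathcal P$ exist if and only if $\beta\le1/2$.
\end{corollary}

\begin{proof}
For the upper bound we count types, as in \citet{CS1996}. A renewal law gives equal mass to sets with the same multiset of gaps. Such a multiset is a partition of an integer not exceeding $m$. By the Hardy--Ramanujan bound there are $e^{O(\sqrt m)}$ of these. Let $Q$ choose a multiset uniformly, and then an ordering of it uniformly. This gives $\Red(\mathcal P)=O(\sqrt m)$, which is $o(kL)$ when $\beta\le1/2$.

Let $\beta>1/2$. Put $g=\lceil m^\beta\rceil$, $N=\lceil\sqrt m\rceil$ and $r=\lfloor m/(2g)\rfloor$, so that $r\sim k/2$ and $r=o(N)$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{g,\dots,2g-1\}$. Let $\tau_j=\theta_{I_j}$, where the $I_j$ are i.i.d.\ uniform on $[N]$. Given $\theta$, this is a law in $\mathcal P$. The first $r$ gaps are always determined by $S$.

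Given $\theta$, these gaps have entropy at most $r\log N$. Given $I_1,\dots,I_r$, their entropy is $\log g$ times the expected number of distinct indices, which is at least $r(1-r/N)$. By \eqref{eq:capacity}, $\Red(\mathcal P)$ is at least the mutual information between $\theta$ and $S$. Therefore
\[
\Red(\mathcal P)\ge r(1-r/N)\log g-r\log N\sim\frac{\beta-1/2}{2\beta}\,kL.
\]
Both assertions now follow from Theorem~\ref{thm:iff}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Whether an unknown dependence among the hypotheses can be exploited is decided by the redundancy of the class of its possible laws. Any universal code for the signal set gives, through \eqref{eq:qQ}, a procedure with finite-sample FDR control. If its excess length per signal is $o(\log(m/k))$, that procedure matches the Oracle in the sense of Theorem~\ref{thm:iff}. If no such code exists, then no procedure does. Several working models can be combined, since mixing $N$ codes adds at most $\log N$ to the redundancy.

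The results also bear on the question of \citet{GC2026a} about the GBS constants. The relation \eqref{eq:budget} is what gives error control. The particular values of the constants correspond to a weight that fits every exchangeable law, and this fit is what gives optimality of our rules in the two-groups model. Our rules are not step-down procedures, however, and they differ from GBS even when $q=q^{\mathrm{GBS}}$.

There are several limitations. The noise is independent, so the results complement those of \citet{GC2026b} and do not contain them. Theorems~\ref{thm:area} and~\ref{thm:iff} assume a Gaussian slab and average over the signal strength. The constant in \eqref{eq:price} is exact for the weighted loss, and we have not found its analogue for the usual loss. Computing $G_a$ for a general weight may take exponential time, and the degree of the polynomial in Corollary~\ref{cor:hmm} grows with $d$. Finally, optimality is first-order, and the majority rule can be conservative in small problems. Treating dependent noise and dependent hypotheses together is a natural next problem.

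\appendix
\section*{Appendix}
\section{Proofs of the Auxiliary Results}

Several proofs bound a maximum of logarithms by the logarithm of a sum $Y$, and then use $\E\log Y\le\log\E Y$. Terms whose denominator is a weight equal to zero are omitted from sums. Note that $q_\pi(A)>0$ for all $A\subseteq S$ almost surely. Since $\binom{|U|}{|A|}\le2^{|U|}$, we also have
\begin{equation}\label{eq:basic}
\sum_{U\supseteq A}2^{-|U|}\pi(U)\le q_\pi(A).
\end{equation}
Consequently, for every function $f\ge0$ on subsets,
\begin{equation}\label{eq:kraft}
\E\Big[2^{-|S|}\sum_{A\subseteq S}\frac{f(A)}{q_\pi(A)}\Big]\le\sum_Af(A).
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
Clearly $q_Q(\emptyset)=1$. If $|A|=r$, then
\begin{align*}
\sum_{i\notin A}q_Q(A\cup\{i\})&=\sum_{U\supsetneq A}Q(U)\,(|U|-r)\binom{|U|}{r+1}^{-1}\\
&=(r+1)\sum_{U\supsetneq A}Q(U)\binom{|U|}{r}^{-1}\le(r+1)\,q_Q(A).
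\end{align*}
For a general GBS weight, let $\sigma_j$ be the sum of $q(U)$ over $U\supseteq A$ with $|U\setminus A|=j$. Summing \eqref{eq:budget} over these sets gives $(j+1)\sigma_{j+1}\le(r+j+1)\sigma_j$. Hence $\sigma_j\le\binom{r+j}{j}q(A)$. Taking $A=\emptyset$ bounds the total weight of each size by one. Multiplying by $z^j$ and summing gives \eqref{eq:series}, which implies the last assertion.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:fdr}}
\begin{proof}
Fix $\mu$. Let $T$ be a draw from $G_a$, and let $\varphi\ge0$ be a function on the integers. For $i\notin S$,
\[
\E\big[\one\{i\in T\}\varphi(|T|)\big]=a\,\E\frac{\lambda(X_i)\,U_i}{N_a},
\]
where
\[
U_i=\sum_{A\not\ni i}a^{|A|}\varphi(|A|+1)\,q(A\cup\{i\})\prod_{j\in A}\lambda(X_j).
\]
Condition on $(X_j)_{j\ne i}$. Then $U_i$ is fixed, and $1/N_a$ is a bounded nonincreasing function of $\lambda(X_i)$. Its covariance with $\lambda(X_i)$ is therefore nonpositive. Since $\E\lambda(X_i)=1$, the expectation above is at most $a\,\E(U_i/N_a)$.

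By \eqref{eq:budget}, $\sum_iU_i\le\sum_A(|A|+1)\varphi(|A|+1)F_a(A)$. Summing over $i\notin S$ yields
\[
\E\big[|T\setminus S|\,\varphi(|T|)\big]\le a\,\E\big[(|T|+1)\,\varphi(|T|+1)\big].
\]
The choice $\varphi(r)=1/(r\vee1)$ shows that $T$ has FDR at most $a$. The choice $\varphi=1$ gives $\E|T\setminus S|\le a(\E|T\setminus S|+|S|+1)$. With $a=\alpha$, these are the two assertions for $\Dr$.

For $\Dd$, take $a=\alpha^2/4$. Then
\[
\E|\Dd\setminus S|\le2\,\E|T\setminus S|\le\frac{2a}{1-a}(|S|+1)\le\frac{\alpha}{1-\alpha}(|S|+1).
\]
The FDR bound uses a self-consistency argument of the kind in \citet{WR2022} and \citet{RB2024}. Put $v_i=\sum_{A\ni i}G_a(A)/|A|$. For $i\in\Dd$, the Cauchy--Schwarz inequality gives
\[
\frac14\le g_i^2\le v_i\sum_A|A|\,G_a(A)=v_i\sum_jg_j\le\frac{v_i|\Dd|}{\alpha}.
\]
So the false discovery proportion of $\Dd$ is at most $(4/\alpha)\sum_{i\notin S}v_i$. The expectation of $\sum_{i\notin S}v_i$ is the FDR of $T$, which is at most $\alpha^2/4$.
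\end{proof}

\subsection*{Proof of Lemma~\ref{lem:super}}
\begin{proof}
Define
\[
f(U)=4^{-|U|}\sum_{A\cup B=U}\frac{q_\pi(A)\,q_\pi(B)}{q_\pi(A\cap B)}.
\]
Group the pairs by $C=A\cap B$, and drop the requirement that $A\setminus C$ and $B\setminus C$ be disjoint. Lemma~\ref{lem:weights} gives
\begin{align*}
\sum_Uf(U)&\le\sum_C\frac{4^{-|C|}}{q_\pi(C)}\Big\{\sum_{A\supseteq C}4^{-|A\setminus C|}q_\pi(A)\Big\}^2\\
&\le\frac{16}9\sum_C\Big(\frac49\Big)^{|C|}q_\pi(C)\le\frac{16}5.
\end{align*}
Put $Y=2^{-|S|}\sum_{U\subseteq S}f(U)/q_\pi(U)$. Then $e^\Lambda\le8^{|S|}Y$, and $\E Y\le4$ by \eqref{eq:kraft}. This proves the bound on $\E\Lambda$.

Compare $A$ with $A\cup B$, and $B$ with $A\cap B$, in the definition of the gap:
\begin{align*}
x(B\setminus A)+\log q_\pi(A\cup B)-\log q_\pi(A)&\le\Gamma_\pi(x,A),\\
-y(B\setminus A)+\log q_\pi(A\cap B)-\log q_\pi(B)&\le\Gamma_\pi(y,B).
\end{align*}
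Adding these inequalities gives \eqref{eq:compare}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:change}}
\begin{proof}
Almost surely $q(S)>0$, so $q$ is positive on all subsets of $S$. Take $\Omega=\Omega_1+\Omega_2$, where
\[
\Omega_1=\max_{A\subseteq S}\log\frac{q(A)}{q_\pi(A)},\qquad\Omega_2=\max_{A\subseteq S}\log\frac{q_\pi(A)}{q(A)}.
\]
The inequality between the gaps is immediate.

Apply \eqref{eq:kraft} to $f(A)=2^{-|A|}q(A)$, whose sum is at most $2$. This gives $\E[4^{-|S|}e^{\Omega_1}]\le2$, and hence $\E\Omega_1\le(2k+1)\log2$.

For $\Omega_2$, put
\[
Y=4^{-|S|}\,\frac{q(S)}{\pi(S)}\sum_{A\subseteq S}\frac{q_\pi(A)}{q(A)}.
\]
By Lemma~\ref{lem:weights},
\[
\E Y\le\sum_A\frac{q_\pi(A)}{q(A)}\sum_{U\supseteq A}4^{-|U|}q(U)\le\frac43\sum_A3^{-|A|}q_\pi(A)\le2.
\]
Since $\Omega_2\le\log\{\pi(S)/q(S)\}+|S|\log4+\log Y$, we obtain $\E\Omega_2\le\mathcal K(\pi,q)+(2k+1)\log2$.
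\end{proof}

\subsection*{Proof of Lemma~\ref{lem:rule}}
\begin{proof}
Let $Y=4^{-|S|}N_a/F_a(D\cap S)$. Averaging over the draw of $D$ gives
\[
\E(Y\mid\mu,X)=4^{-|S|}\sum_{A\subseteq S}\ \sum_{B\subseteq S^c}a^{|B|}\,\frac{q(A\cup B)}{q(A)}\prod_{i\in B}\lambda(X_i).
\]
Given $\mu$, each product has mean one. By \eqref{eq:series} and $a\le1/2$,
\[
\E(Y\mid\mu)\le4^{-|S|}\sum_{A\subseteq S}2^{|A|+1}\le2.
\]
Put $\Xi=\sum_{i\in S}\log(2+X_i^2)$. Jensen's inequality, applied given $\mu$, shows that $\E\,\Xi\le h$. By \eqref{eq:lambda}, every $C\subseteq S$ satisfies
\[
\log F_a(C)\le x(C)+\log q(C)\le\log N_a+|S|\log(1/a)+\Xi.
\]
Use the first inequality for $D\cap S$ and the second for the maximizer. This gives
\[
\Gamma_q(x,D\cap S)\le|S|\log(4/a)+\Xi+\log Y.
\]
Taking expectations completes the proof.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:posterior}}
\begin{proof}
The marginal density of $X$ with respect to $N(0,I_m)$ is
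\[
\mathcal L(X)=\int\prod_{i=1}^me^{\theta_iX_i-\theta_i^2/2}\,\Pi(d\theta).
\]
Put
\[
Y_1=\frac1{\mathcal L(X)}\sum_A2^{-|A|}q_\pi(A)\prod_{i\in A}\lambda(X_i).
\]
A change of measure gives $\E Y_1=\sum_A2^{-|A|}q_\pi(A)\le2$. With $\Xi$ as in the preceding proof, \eqref{eq:lambda} yields
\begin{equation}\label{eq:upper}
\max_{C\subseteq S}\{x(C)+\log q_\pi(C)\}\le\log\mathcal L(X)+\log Y_1+|S|\log2+\Xi.
\end{equation}

Now let $B=S\cap S'$ and
\[
Y_2=\frac{2^{-|S|-|S'|}\,\mathcal L(X)}{q_\pi(B)\,e^{x(B)}}.
\]
When we average over the posterior draw, the factor $\mathcal L(X)$ cancels. Write $U_\theta$ for the support of $\theta$. We have $\theta_iX_i-\theta_i^2/2\le x_i$ on $S\cap U_\theta$, and $\theta_i=0$ on $S\setminus U_\theta$. Therefore
\[
\E(Y_2\mid\mu,X)\le2^{-|S|}\int\frac{2^{-|U_\theta|}}{q_\pi(S\cap U_\theta)}\prod_{i\notin S}e^{\theta_iX_i-\theta_i^2/2}\,\Pi(d\theta).
\]
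Given $\mu$, the product has mean one. By \eqref{eq:basic},
\[
\E(Y_2\mid\mu)\le2^{-|S|}\sum_{C\subseteq S}\frac1{q_\pi(C)}\sum_{U:\,U\cap S=C}2^{-|U|}\pi(U)\le1.
\]
Combining \eqref{eq:upper} with the definition of $Y_2$, we obtain
\[
\Gamma_\pi(x,B)\le\log Y_1+\log Y_2+(2|S|+|S'|)\log2+\Xi.
\]
The set $S'$ has marginal law $\pi$, so $\E|S'|\le k$. Taking expectations completes the proof.
\end{proof}

\end{document}
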